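# A Converse to the Calculus of Prox-Regularity

Claude

*Autonomous unpublished manuscript*

Prox-regularity is known to survive composition with a $\mathcal C^2$ mapping under a constraint qualification. In this paper we determine how much of that hypothesis is forced by the conclusion. Let $F$ be a nonconstant mapping from a connected open subset of $\mathbb R^n$ into $\mathbb R^m$, where $m\ge2$. Neither continuity nor injectivity is assumed. We prove that if the inverse image of every prox-regular set is prox-regular, then on a dense open set $F$ is continuously differentiable, has a surjective derivative, and is *quasiprojective*: its derivative points along its chords up to a second-order error. Quasiprojectivity can fail at exceptional points. The three properties hold everywhere if and only if prox-regularity is preserved with locally uniform constants. For functions there is no exceptional set, and $m=1$ is allowed: $g\circ F$ is prox-regular for every prox-regular $g$ if and only if $F$ is a $\mathcal C^{1+}$ submersion.

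*Keywords:* Prox-regular, positive reach, chain rule, constraint qualification, submersion, projective mapping

*2020 Mathematics Subject Classification:* Primary 49J52, 49J53; Secondary 52A30, 39B82

## 1. Introduction

Let $U$ be an open subset of $\mathbb R^n$. We write $\partial f(x)$ for the set of limiting subgradients of an l.s.c. function $f:U\to\mathbb R\cup\{\infty\}$, and $N_C(x)$ for the limiting normal cone to a relatively closed set $C\subset U$; see [13]. Recall that $f$ is prox-regular at $\bar x$ for $\bar v\in\partial f(\bar x)$ if, for some $r>0$,
$$f(x')\ge f(x)+\langle v,x'-x\rangle-\tfrac r2|x'-x|^2$$
for all $x'$ near $\bar x$ and all $(x,f(x),v)$ near $(\bar x,f(\bar x),\bar v)$ with $v\in\partial f(x)$. We call $f$ simply *prox-regular* if it is l.s.c. and has this property at each point of its domain for each subgradient there. A set is prox-regular if its indicator is. The empty set and the function $f\equiv\infty$ are allowed.

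**Definition 1.1.** A mapping $F:U\to\mathbb R^m$ *preserves prox-regular sets* if $F^{-1}(D)$ is prox-regular in $U$ for every prox-regular $D\subset\mathbb R^m$. It *preserves prox-regular functions* if $g\circ F$ is prox-regular for every prox-regular $g$ on $\mathbb R^m$.

No regularity of $F$ is part of this definition. The basic examples come from the chain rule of Poliquin and Rockafellar [11], which applies to $\mathcal C^2$ mappings under a constraint qualification. For a set $D$, the qualification at $\bar x$ reads
$$N_D(F(\bar x))\cap\ker\nabla F(\bar x)^*=\{0\}.\tag{1}$$
It is automatic for a *submersion*, meaning a $\mathcal C^1$ mapping whose derivative is everywhere surjective.

Prox-regular functions go back to [10], and the local theory of prox-regular sets to [12]. Locally these are the sets of positive reach of Federer [7]. He proved their invariance under diffeomorphisms of class $\mathcal C^{1+}$, that is, with locally Lipschitz derivative; see also [3]. Further rules for inverse images and intersections are in [1] and [11]. All these results give sufficient conditions. Our aim is to find the necessary ones. For sets the answer involves the following class.

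**Definition 1.2.** A $\mathcal C^1$ mapping $F:U\to\mathbb R^m$ is *quasiprojective* if each point of $U$ has a neighborhood $V$ and a constant $\gamma$ such that
$$\min_{\sigma\ge0}\big|\nabla F(x)(x'-x)-\sigma\,(F(x')-F(x))\big|\le\gamma|x'-x|^2\qquad(x,x'\in V).\tag{2}$$

A $\mathcal C^{1+}$ mapping satisfies (2) with $\sigma=1$. A projective mapping $(Ax+b)/q(x)$, with $q$ affine and positive, satisfies it with $\gamma=0$ and $\sigma=q(x')/q(x)$.

In Section 2 we collect facts about prox-regular sets and extend the chain rule for sets to quasiprojective mappings. In Section 3 we prove a differentiability criterion for mappings that keep hyperplanes almost flat.

Section 4 contains the main results. Let $U$ be connected, $F$ nonconstant and $m\ge2$. Theorem 4.5 says that if $F$ preserves prox-regular sets, then it is a quasiprojective submersion on a dense open set. On that set, both differentiability and the constraint qualification are thus consequences of preservation. Theorem 4.6 says that the quasiprojective submersions are exactly the mappings that preserve prox-regular sets with locally uniform constants. Without uniformity the exceptional set can be nonempty, and we do not determine how large it can be. The restriction on $m$ is needed, since every homeomorphism of the line preserves prox-regular sets.

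In Section 5 we show, for connected $U$ and any $m\ge1$, that the nonconstant mappings preserving prox-regular functions are exactly the $\mathcal C^{1+}$ submersions. This is a strictly smaller class. In particular, a nonsmooth inner mapping, such as the eigenvalue mapping in [6], can work only for a restricted class of outer functions.

For a related question, see [9] and [4], which study homeomorphisms of surfaces that preserve smooth or $\mathcal C^1$ curves. Such homeomorphisms need not be differentiable.

## 2. Prox-Regular sets and quasiprojective mappings

We write $B(x,r)$ for the closed ball. A relatively closed set $C$ is *$K$-prox-regular in* an open set $V$ if
$$\langle v,x'-x\rangle\le K|v|\,|x'-x|^2\qquad(x,x'\in C\cap V,\ v\in N_C(x)).\tag{3}$$
The set $C$ is prox-regular at $\bar x$, that is, for every normal vector there, exactly when (3) holds for some $K$ and some neighborhood $V$ of $\bar x$ [12, Prop. 1.2]. We also use the following known facts.

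- **(P1)** The mapping $N_C$ has closed graph, and $N_C(x)$ contains a unit vector at each boundary point $x$ [13, 6.6, 6.19].
- **(P2)** If $C$ is prox-regular at $\bar x$, the projection onto $C$ is single-valued and continuous near $\bar x$ [12, Thm. 1.3]. Nearby points of $C$ can therefore be joined to $\bar x$ by paths in $C$.
- **(P3)** If a closed set $D$ is prox-regular at $\bar y$, then $D\cap B(\bar y,\rho)$ is prox-regular for small $\rho>0$. This follows from the intersection rule [11, Cor. 3.4], since (3) prevents the two sets from having opposite nonzero normals.
- **(P4)** If $h$ is finite, $h+\kappa|\cdot|^2$ is convex, $h(\bar y)\le0$ and $0\notin\partial h(\bar y)$, then $\{h\le0\}$ is prox-regular at $\bar y$. Indeed, it is the inverse image of $\operatorname{epi}(h+\kappa|\cdot|^2)$ under $y\mapsto(y,\kappa|y|^2)$, and (1) holds.

A mapping that preserves prox-regular sets is continuous, because complements of open balls are prox-regular. By (P3), $F^{-1}(D)$ is then prox-regular at $x$ whenever $D$ is closed and prox-regular at $F(x)$.

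We say that such an $F$ preserves prox-regular sets *uniformly* if, for each $\bar x\in U$ and $K\ge0$, there are a neighborhood $V$ of $\bar x$ and a constant $K'$ with the following property: $F^{-1}(D)$ is $K'$-prox-regular in $V$ for every closed $D$ that is $K$-prox-regular in $\mathbb R^m$.

The next lemma is a form of the familiar two-sided ball criterion; compare [8].

**Lemma 2.1.** *Let $u$ be continuous on an open set $V$. Suppose that $\{u\le\alpha\}$ and $\{u\ge\alpha\}$ are $K$-prox-regular in $V$, and that $u$ has no local extremum at any point of $M=\{u=\alpha\}$. Then at each $x\in M$ these sets have unique unit normals, $\nu(x)$ and $-\nu(x)$ respectively, and $M$ is a $\mathcal C^{1+}$ hypersurface.*

**Proof.** By (P1) the two sets have unit normals $v,v'$ at $x$. If $w=v+v'\ne0$, then (3) shows that $x+tw$ belongs to neither set for small $t>0$. Hence $v'=-v$, which also gives uniqueness.

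For small $\rho>0$, the open balls of radius $\rho$ about $x+\rho\nu(x)$ and $x-\rho\nu(x)$ lie in $\{u>\alpha\}$ and $\{u<\alpha\}$ respectively. For nearby $x,x'\in M$ it follows that
$$|x-x'\pm\rho(\nu(x)+\nu(x'))|^2\ge4\rho^2.$$
Adding the two inequalities gives $\rho|\nu(x)-\nu(x')|\le|x-x'|$.

Near a fixed $\bar x\in M$, each line parallel to $\nu(\bar x)$ passes from $\{u<\alpha\}$ to $\{u>\alpha\}$. Since $|\langle\nu(x),x'-x\rangle|\le K|x'-x|^2$ on $M$, the line meets $M$ exactly once there. The same inequality shows that the resulting graph is differentiable with normal $\nu$. □

**Theorem 2.2.** *Let $F$ be quasiprojective, let $D$ be closed, and suppose that (1) holds at $\bar x\in C=F^{-1}(D)$. Let $\bar v\in N_C(\bar x)$. If $D$ is prox-regular at $F(\bar x)$ for each normal $y$ with $\nabla F(\bar x)^*y=\bar v$, then $C$ is prox-regular at $\bar x$ for $\bar v$. Moreover, every quasiprojective submersion preserves prox-regular sets uniformly.*

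**Proof.** We handle the multipliers as in [11]. By (1) and [13, Thm. 6.14], there is $\kappa$ such that, for $x\in C$ near $\bar x$, each $v\in N_C(x)$ equals $\nabla F(x)^*y$ with $y\in N_D(F(x))$ and $|y|\le\kappa|v|$. As $(x,v)\to(\bar x,\bar v)$, these vectors $y$ approach the compact set of multipliers for $\bar v$.

Put $h=x'-x$ and $d=F(x')-F(x)$. By compactness, there is one $r$ such that $\langle y,d\rangle\le r|d|^2$ whenever $x'\in C$ is near $\bar x$ and $(x,v)$ is near $(\bar x,\bar v)$. With $\sigma$ from (2),
$$\langle v,h\rangle\le\sigma\langle y,d\rangle+\gamma|y||h|^2\le r\sigma|d|^2+\gamma|y||h|^2.$$
Both $|d|$ and $\sigma|d|$ are $O(|h|)$, the latter by (2). This proves the first assertion.

For a submersion, $\kappa$ and the neighborhood of $\bar x$ can be chosen independently of $D$. If $D$ is $K$-prox-regular in $\mathbb R^m$, we can take $r=K|y|$. This proves the second assertion. □

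**Example 2.3.** Let $A:\mathbb R^n\to\mathbb R^m$ be linear and onto, and put
$$F(x)=(1+x_1\log|x|)\,Ax,\qquad F(0)=0.$$
Near $0$ this is a submersion. It is not $\mathcal C^{1+}$, since $F(x)-Ax$ has size $|x|^2\log(1/|x|)$ along suitable rays. It is nevertheless quasiprojective near $0$.

To see this, take distinct $x$ and $x'=x+h$, and put $s=\max\{|x|,|x'|\}$. Let $P(z)=Az/(1-z_1\log s)$ and $R=F-P$, so that
$$R(z)=\Big(z_1\log\frac{|z|}s-\frac{(z_1\log s)^2}{1-z_1\log s}\Big)Az.$$
Then $\nabla R=O(s)$ for $|z|\le s$, and $\nabla^2R=O(1)$ for $s/2\le|z|\le s$. Using the first bound when $|h|\ge s/2$ and the second otherwise, we get $R(x')-R(x)-\nabla R(x)h=O(|h|^2)$. Also $\nabla P(x)h=\sigma(P(x')-P(x))$ with $\sigma=1+O(|h||\log s|)$. Since $R(x')-R(x)=O(s|h|)$, this $\sigma$ verifies (2).

## 3. Almost projective mappings

In this section $m\ge2$, and the constants hidden in $O(\cdot)$ and $\lesssim$ depend only on $m$. Put
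$$E=\{e_1,\dots,e_m,\ e_1-e_2,\dots,e_1-e_m\}.$$
We combine three classical ideas: the local stability of Cauchy's equation [14], the recognition of projective mappings from finitely many pencils of lines (see [2]), and the comparison of approximations at successive scales [5].

**Lemma 3.1.** *Let $Q\subset\mathbb R^m$ be a cube with edges parallel to the axes, and let $G:Q\to\mathbb R^m$ be bounded. Suppose that $|\langle\mu,G(y')-G(y)\rangle|\le\varepsilon$ whenever $\mu\in E$ and $\langle\mu,y'-y\rangle=0$. Then there is $\lambda\in\mathbb R$ such that*
$$G(y')-G(y)=\lambda(y'-y)+O(\varepsilon)\qquad(y,y'\in Q).$$

**Proof.** We may take $Q=[0,1]^m$. Subtracting a constant and a multiple of the identity does not affect the hypothesis, so assume $G(0)=0$ and $G_1(e_1)=0$. Put $g_i(t)=G_i(te_i)$. The choice $\mu=e_i$ gives $G_i(y)=g_i(y_i)+O(\varepsilon)$.

Now take $\mu=e_1-e_j$ and the points $se_1$ and $(s+t)e_1+te_j$. We obtain
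$$g_1(s+t)=g_1(s)+g_j(t)+O(\varepsilon)\qquad(s,t\ge0,\ s+t\le1).$$
Setting $s=0$ shows that $g_j=g_1+O(\varepsilon)$. For $t\le\frac12$ we therefore have
$$g_1(t)=\tfrac12g_1(2t)+O(\varepsilon),\qquad g_1(1-t)=-g_1(t)+O(\varepsilon).$$
Hence $\sup|g_1|\le\frac12\sup|g_1|+O(\varepsilon)$, and $G=O(\varepsilon)$. □

**Lemma 3.2.** *There are $\eta_0,c\in(0,\frac12)$, depending only on $m$, with the following property. Let $0<\varepsilon\le\eta\le\eta_0$, and let $H:B(0,1)\to\mathbb R^m$ satisfy $H(0)=0$ and $|H(y)-y|\le\eta$. Suppose that $H$ maps each hyperplane section of $B(0,1)$ to within $\varepsilon$ of a hyperplane. Then there are a matrix $L=I+O(\eta)$ and a vector $\omega=O(\eta)$ such that*
$$H(y)=\frac{Ly}{1+\langle\omega,y\rangle}+O(\varepsilon)\qquad(|y|\le c).$$

**Proof.** A segment in $B(0,\frac12)$ lies in $m-1$ mutually orthogonal hyperplanes. Each of the corresponding sections contains a disk of radius $\frac12$, so its approximating hyperplane makes an angle $O(\eta)$ with it. Thus $H$ maps the segment to within $O(\varepsilon)$ of a line. If the length of the segment is bounded below in terms of $m$, and $\eta_0$ is small, we may use the line through the images of its endpoints.

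Fix a simplex in $B(0,\frac12)$ with vertices $p_0,\dots,p_m$ such that $p_0+\frac12\sum_{i\ge1}p_i=0$. Let $Q=[0,1]^m$, $q_j=\frac12(p_1+p_j)$ for $j\ge2$, and
$$T(y)=\frac{p_0+\sum y_ip_i}{1+\sum y_i}.$$
The set $T(Q)$ lies in the simplex, contains a ball $B(0,c)$, and stays away from the face opposite $p_0$. For $y\in Q$ and $t\ge0$,
$$T(y+te_i)\in[T(y),p_i],\qquad T(y+t(e_1+e_j))\in[T(y),q_j].\tag{4}$$

Put $p_i'=H(p_i)$. The point $H(q_j)$ is within $O(\varepsilon)$ of a point $q_j'=(p_1'+\beta_jp_j')/(1+\beta_j)$, where $\beta_j=1+O(\eta)$. Set $\beta_1=1$ and
$$T'(y)=\frac{p_0'+\sum\beta_iy_ip_i'}{1+\sum\beta_iy_i}.$$
The coefficients of $T'$ differ from those of $T$ by $O(\eta)$. Hence $T'$ and its inverse are uniformly Lipschitz on fixed neighborhoods of $Q$ and $T(Q)$. The mapping $G=(T')^{-1}\circ H\circ T$ is defined on $Q$ and is within $O(\eta)$ of the identity.

The inverse of $T'$ sends lines through $p_i'$ to lines parallel to $e_i$, and lines through $q_j'$ to lines parallel to $e_1+e_j$. By (4) and the first paragraph, if $y'-y$ is parallel to one of these vectors $w$, then $G(y')-G(y)$ is within $O(\varepsilon)$ of $\mathbb Rw$. Two points of $Q$ whose difference is orthogonal to some $\mu\in E$ can be joined in $Q$ by at most $m$ such steps, all orthogonal to $\mu$.

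Lemma 3.1 now gives $G=S+O(\varepsilon)$ on $Q$ for an affine mapping $S$, necessarily within $O(\eta)$ of the identity. On $B(0,c)$ we then have $H=T'\circ S\circ T^{-1}+O(\varepsilon)$. This projective mapping has coefficients within $O(\eta)$ of those of the identity, and its value at $0$ is $O(\varepsilon)$. Subtracting that value gives the required form. □

**Proposition 3.3.** *There is $\delta\in(0,1/m)$, depending only on $m$, with the following property. Let $\Omega\subset\mathbb R^m$ be open, let $G:\Omega\to\mathbb R^m$ be injective, and let $K>0$ satisfy $K\operatorname{diam}G(\Omega)\le\delta$. Assume that*

*(a) $|\langle\mu,G(y')-G(y)\rangle|\le\delta|G(y')-G(y)|$ whenever $\mu\in E$ and $\langle\mu,y'-y\rangle=0$;*

*(b) for each $y\in\Omega$ and each hyperplane $\Pi$ through $y$, there is a unit vector $\nu$ such that $|\langle\nu,G(y')-G(y)\rangle|\le K|G(y')-G(y)|^2$ for all $y'\in\Pi\cap\Omega$.*

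*If $B(y,\sqrt m\,r)\subset\Omega$ and $\rho=\operatorname{diam}G(B(y,r))$, then $G$ is differentiable at $y$, with $\|\nabla G(y)\|\lesssim\rho/r$ and $\|\nabla G(y)^{-1}\|\lesssim r/\rho$. Moreover,*
$$|G(y+h)-G(y)-\nabla G(y)h|\lesssim\frac{\rho}{r^2}|h|^2\log\frac r{|h|}\qquad(0<|h|\le cr).\tag{5}$$

**Proof.** Let $s=2^{-k}r$ with $k\ge0$. Apply Lemma 3.1 to the cube $Q$ with center $y$ and side $2s$, taking $\varepsilon=\delta\operatorname{diam}G(Q)$. Call the resulting scalar $\lambda_s$, and put $\rho_s=s|\lambda_s|$. For small $\delta$ the error can be absorbed, giving $0<\operatorname{diam}G(Q)\lesssim\rho_s$. Therefore
$$H_s(z):=\frac{G(y+sz)-G(y)}{s\lambda_s}=z+O(\delta)\qquad(|z|\le1).$$
In particular $\rho_s\le\operatorname{diam}G(B(y,s))\le3\rho_s$. Comparing $H_s$ with $H_{s/2}$ gives $\rho_{s/2}\le\frac34\rho_s$, so that $\sum_sK\rho_s\le4\delta$.

By (b), Lemma 3.2 applies to $H_s$ with $\varepsilon=9K\rho_s$ and $\eta=O(\delta)$. We obtain $L_s=\lambda_s(I+O(\delta))$ and $\omega_s=O(\delta/s)$ such that
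$$G(y+h)-G(y)=\frac{L_sh}{1+\langle\omega_s,h\rangle}+O(K\rho_s^2)\qquad(|h|\le cs).\tag{6}$$
Subtract the formulas for $s$ and $s/2$ and clear denominators. For $|h|\le cs/2$ this yields
$$(L_s-L_{s/2})h+\langle\omega_{s/2}-\omega_s,h\rangle L_sh+\langle\omega_s,h\rangle(L_s-L_{s/2})h=O(K\rho_s^2).$$
Taking the odd part in $h$, and then the even part, we find
$$\|L_s-L_{s/2}\|\lesssim K\rho_s|\lambda_s|,\qquad|\omega_s-\omega_{s/2}|\lesssim K|\lambda_s|.\tag{7}$$

Thus $\|L_{s/2}\|\le(1+O(K\rho_s))\|L_s\|$, and summability gives $|\lambda_s|\lesssim|\lambda_r|$ for all $s$. Since $K|\lambda_r|r\le\delta$, it follows from (7) that $L_s$ converges to a matrix $L=\lambda_r(I+O(\delta))$, and that
$$\|L-L_s\|\lesssim|\lambda_r|s/r,\qquad|\omega_s|\lesssim(1+k)/r.$$
Given $h$, choose $s$ with $cs/2<|h|\le cs$ and insert these bounds in (6). This proves (5) with $\nabla G(y)=L$. □

## 4. The converse for sets

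For $\mu\in\mathbb R^m$ we write $F_\mu=\langle\mu,F\rangle$. The first task is to exclude mappings with thin images. When $n=1$, a hypersurface means a discrete set.

**Lemma 4.1.** *Let $U$ be connected and $m\ge2$, and let $F$ preserve prox-regular sets. Then $F$ is constant in each of the following cases:*

*(a) $F(U)$ lies in a hyperplane;*

*(b) $F$ is constant on a nonempty $\mathcal C^1$ hypersurface.*

**Proof.** Every closed subset $T$ of a hyperplane is the intersection of that hyperplane with a prox-regular set. Indeed, take the epigraph of a smooth nonnegative function vanishing exactly on $T$.

(a) If $F$ is nonconstant, choose $x_k\to\bar x$ in $U$ with $F(x_k)\ne F(\bar x)$. Let $T$ consist of these values and $F(\bar x)$. Then $F^{-1}(T)$ is prox-regular. By (P2) it contains a path from $\bar x$ to some $x_k$. This is impossible, since $T$ is countable.

(b) Let $\bar x$ be a point of the hypersurface and $\nu$ a unit normal there. Assume $F(\bar x)=0$. By (3), any prox-regular set containing $F^{-1}(0)$ has no unit normals at $\bar x$ other than $\pm\nu$.

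Suppose that $y_k=F(\bar x+s_k\nu)\ne0$ for some $s_k\downarrow0$. We claim that, after passing to a subsequence, some prox-regular $D$ contains $0$ and the odd terms and omits the even terms.

We may assume that the $y_k$ are distinct and that $y_k/|y_k|\to e$. Since $m\ge2$, we may also choose a unit vector $b\perp e$ such that $\langle b,y_k\rangle$ is either always zero or always negative. In the first case the opening observation provides $D$. In the second, choose $\varepsilon_k\to0$ so that $\mu_k=b+\varepsilon_ke$ satisfies $\langle\mu_k,y_k\rangle>0$. Because $\mu_k\to b$ and $y_k\to0$, a further subsequence satisfies
$$\langle\mu_k,y_j\rangle\le\tfrac12\langle\mu_k,y_k\rangle\qquad(j\ne k).$$
The closed convex hull of the odd terms is then the desired set.

The set $C=F^{-1}(D)$ has boundary points $\bar x+t_k\nu$ with $t_k\downarrow0$. Unit normals $v_k$ at these points accumulate at a normal $v=\pm\nu$ at $\bar x$. By (3), $\langle v_k,-t_k\nu\rangle\le Kt_k^2$, so $v=\nu$. This contradicts (3) at $\bar x$, since $\bar x+s_k\nu\in C$ for odd $k$.

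The same reasoning applies to $-\nu$. Hence $F^{-1}(0)$ contains $\bar x\pm s\nu$ for all small $s$, and so it has no unit normal at $\bar x$. By (P1), $F$ is constant near $\bar x$.

Let $V$ be the nonempty open set on which $F$ is locally constant. If $V\ne U$, some open ball in $V$ has its closure in $U$ and a boundary point outside $V$. But $F$ is constant on the boundary sphere, so that point belongs to $V$ by what we just proved. Thus $V=U$. □

**Proposition 4.2.** *Let $U$ be connected, and let $F$ be nonconstant and preserve prox-regular sets. Then $F(U)$ has nonempty interior. If $m\ge2$, so does the image of every nonempty open subset of $U$.*

**Proof.** The second assertion follows from the first, since by Lemma 4.1(b) the mapping is nonconstant on every ball. We prove the first by induction on $m$. The case $m=1$ is clear.

Let $m\ge2$, and let $u$ be the last component of $F$. By Lemma 4.1(a), $u(U)$ is a nondegenerate interval. Only countably many of its points are values of local extrema of $u$. Let $\alpha$ be any other point of it. By Lemma 2.1, $\{u=\alpha\}$ is a nonempty $\mathcal C^{1+}$ hypersurface. By Lemma 4.1(b), $F$ is nonconstant on each relatively open piece of it; in particular $n\ge2$.

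Choose a $\mathcal C^{1+}$ chart $\Theta$, defined on a ball about $0$, in which this hypersurface is $\{z_n=0\}$. Write $F(\Theta(z,0))=(\tilde F(z),\alpha)$. Then
$$\tilde F^{-1}(D)\times\{0\}=\Theta^{-1}\big(F^{-1}(D\times\{\alpha\})\big),$$
so $\tilde F$ preserves prox-regular sets by Theorem 2.2. By induction its image has interior points.

Exhaust $U$ by compact sets $Q_i$, and let $\{B_j\}$ be a countable base of balls in $\mathbb R^{m-1}$. By Baire's theorem, each $\alpha$ as above satisfies $B_j\times\{\alpha\}\subset F(Q_i)$ for some $i,j$. For fixed $i,j$ this inclusion defines a closed set of numbers $\alpha$. By Baire's theorem again, one of these sets contains an interval. □

We next produce a derivative wherever the inverse images of half-spaces have a common constant.

**Proposition 4.3.** *Let $m\ge2$, and let $F$ be continuous on an open neighborhood $V$ of $\bar x$. Suppose that, for all $\mu\ne0$ and $\alpha\in\mathbb R$, the function $F_\mu$ is constant on no nonempty open set and $\{F_\mu\le\alpha\}$ is $K$-prox-regular in $V$. Then near $\bar x$ the mapping $F$ is a quasiprojective submersion, and $\nabla F$ has modulus of continuity $O(t\log(1/t))$.*

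**Proof.** *Step 1: there are no local extrema.* Suppose that $F_\mu\le\alpha=F_\mu(x)$ on $B(x,3r)\subset V$, where $2Kr\le1$. Let $z_k$ be a point of $C_k=\{F_\mu\le\alpha-1/k\}$ nearest to $x$. Since $F_\mu$ is not constant near $x$, these points exist for large $k$ and tend to $x$. The vector $v_k=(x-z_k)/|x-z_k|$ is normal to $C_k$ at $z_k$. By (3), the open ball of radius $r$ about $z_k+rv_k$ misses $C_k$. Passing to a subsequential limit, we find a ball on which $F_\mu=\alpha$, a contradiction.

*Step 2: the normal field.* Lemma 2.1 now gives unit vectors $\nu(x,\mu)=-\nu(x,-\mu)$ such that
$$\langle\mu,F(x')-F(x)\rangle\le0\ \Longrightarrow\ \langle\nu(x,\mu),x'-x\rangle\le K|x'-x|^2\qquad(x,x'\in V).\tag{8}$$
Consequently, if $\langle\nu(x,\mu),w\rangle\ne0$, then $\langle\mu,F(x+tw)-F(x)\rangle$ has the same sign for small $t>0$. We call this the *sign rule*.

The field $\nu$ is continuous. Otherwise there are $(x_k,\mu_k)\to(x,\mu)$ with $\nu(x_k,\mu_k)\to v\ne\nu(x,\mu)$. Put $w=v-\nu(x,\mu)$. The sign rule gives $\langle\mu,F(x+tw)-F(x)\rangle<0$ for small $t>0$. Applying (8) at $(x_k,\mu_k)$ and passing to the limit gives $t\langle v,w\rangle\le Kt^2|w|^2$. This is false for small $t$.

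*Step 3: choice of coordinates.* Write $\nu(\mu)=\nu(\bar x,\mu)$. Suppose that $\nu(\mu_1),\dots,\nu(\mu_k)$ are independent and that $\mu=\sum c_i\mu_i\ne0$. Then
$$\nu(\mu)\in\operatorname{span}\{\nu(\mu_1),\dots,\nu(\mu_k)\}.\tag{9}$$
If not, we could choose $w$ with $\langle\nu(\mu),w\rangle>0$ and with $c_i\langle\nu(\mu_i),w\rangle<0$ whenever $c_i\ne0$. This would contradict the sign rule.

The mapping $\nu$ is continuous, odd and nonvanishing on the unit sphere of $\mathbb R^m$. By the Borsuk–Ulam theorem its image spans at least $m$ dimensions. Choose $\mu_1,\dots,\mu_m$ with independent images $\nu_1,\dots,\nu_m$. By (9), the $\mu_i$ form a basis and every $\nu(\mu)$ lies in the span of the $\nu_i$.

As $\mu$ runs along the segment from $\mu_1$ to $\mu_j$, the unit vector $\nu(\mu)$ moves continuously from $\nu_1$ to $\nu_j$ within their span. At some interior point it is parallel to neither. We can therefore rescale each $\mu_j$, $j\ge2$, and choose nonzero multiples $a_i$ of the $\nu_i$, so that $\nu(\mu_1-\mu_j)$ is parallel to $a_1-a_j$.

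After a linear change of coordinates in $\mathbb R^m$, we may assume $\mu_i=e_i$. Let $A:\mathbb R^n\to\mathbb R^m$ have rows $a_i$. Then $A$ is onto, every $\nu(\mu)$ lies in the range of $A^*$, and $\nu(\mu)$ is parallel to $A^*\mu$ for $\mu\in E$.

*Step 4: slices.* Let $J$ be any linear right inverse of $A$, and put $\Phi_x(z)=F(x+Jz)$. Since $J^*A^*=I$, Steps 2 and 3 show that $|J^*\nu(x,\mu)|$ is bounded away from zero for $x$ near $\bar x$, uniformly in $\mu$. By (8) for $\pm\mu$, there is $K_1>0$ such that
$$\langle\mu,\Phi_x(z')-\Phi_x(z)\rangle=0\ \Longrightarrow\ \Big|\Big\langle\frac{J^*\nu(x+Jz,\mu)}{|J^*\nu(x+Jz,\mu)|},z'-z\Big\rangle\Big|\le K_1|z'-z|^2\tag{10}$$
for $x$ near $\bar x$ and $z,z'$ near $0$.

For $\mu\in E$, the unit vector in (10) tends to $\pm\mu/|\mu|$ as $(x,z)\to(\bar x,0)$. Take $\delta$ from Proposition 3.3. There is then $r_0>0$, with $2K_1r_0\le\delta$, such that
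$$\mu\in E,\quad\langle\mu,\Phi_x(z')-\Phi_x(z)\rangle=0\ \Longrightarrow\ |\langle\mu,z'-z\rangle|\le\delta|z'-z|\tag{11}$$
whenever $|x-\bar x|,|z|,|z'|\le r_0$. Taking $\mu=e_1,\dots,e_m$ shows that $\Phi_x$ is injective on $B(0,r_0)$.

Choose an open ball $\Omega$ about $F(\bar x)$ whose closure misses $\Phi_{\bar x}(\{|z|=r_0\})$. For $x$ near $\bar x$, this ball contains $\Phi_x(0)$ and misses $\Phi_x(\{|z|=r_0\})$. By invariance of domain it lies in $\Phi_x(B(0,r_0))$. By (10) and (11), the inverse $G_x:\Omega\to B(0,r_0)$ satisfies the hypotheses of Proposition 3.3.

Apply that proposition with a fixed small $r$ at all points $y$ of a smaller ball concentric with $\Omega$. The numbers $\operatorname{diam}G_x(B(y,r))$ are at most $2r_0$. They are bounded away from zero by the local uniform continuity of $F$. Thus $\nabla G_x$ and its inverse are bounded, and (5) holds, uniformly in $x$ and $y$.

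Comparing the expansions (5) at nearby points $y,y'$ on $B(y,|y-y'|)$ shows that $\nabla G_x$ has modulus $O(t\log(1/t))$. By the inverse function theorem, so does $\nabla\Phi_x$ on a fixed neighborhood of $0$, uniformly in $x$ near $\bar x$.

*Step 5: assembling the slices.* Choose a basis $b_1,\dots,b_n$ of $\mathbb R^n$ such that any $m$ of the vectors $Ab_i$ are independent. Since $m\ge2$, each pair $b_i,b_j$ lies in the range of some right inverse $J$. By Step 4, the derivative of $F$ in the direction $b_i$ exists near $\bar x$ and has a uniform modulus $O(t\log(1/t))$ along $b_j$. Hence $F$ is $\mathcal C^1$ near $\bar x$ and $\nabla F$ has this modulus. Since $\nabla F(x)J$ is invertible, $F$ is a submersion there.

The sign rule now identifies $\nu(x,\mu)$ with $\nabla F(x)^*\mu/|\nabla F(x)^*\mu|$. Put $h=x'-x$ and $d=F(x')-F(x)$. By polarity and (8),
$$\operatorname{dist}(\nabla F(x)h,\mathbb R_+d)=\max_{|\mu|\le1,\ \langle\mu,d\rangle\le0}\langle\mu,\nabla F(x)h\rangle\le K\|\nabla F(x)\|\,|h|^2.$$
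This is (2). □

It remains to obtain a common constant when none is assumed. We will build infinitely many badly behaved half-spaces into one prox-regular set. The next lemma finds them in a position where this is possible.

**Lemma 4.4.** *Let $\Gamma\subset\mathbb R^2\times\mathbb R$ be a compact set whose projection to $\mathbb R^2$ is a closed disk. Then there are $(y,p)\in\Gamma$, $R>0$, $t_k\downarrow0$ and $p_k\to p$ such that*
$$(y+t_k(1,p),\,p_k)\in\Gamma,\qquad p_k\ge p-Rt_k.$$

**Proof.** By Zorn's lemma we may assume that $\Gamma$ is minimal among compact sets with the same projection. Then each nonempty relatively open $W\subset\Gamma$ contains all of $\Gamma$ over some open subdisk, because $\Gamma\setminus W$ projects onto a proper closed subset.

Let $\Gamma_i$ consist of those $(y,p)\in\Gamma$ for which $\Gamma$ has no point $(y+t(1,p),p')$ with $0<t<1/i$ and $p\le p'<p+1/i$. A point belonging to no $\Gamma_i$ satisfies the conclusion. If there is no such point, Baire's theorem shows that some $\Gamma_i$ is dense in a nonempty relatively open set $W$ of diameter less than $1/i$. Choose an open subdisk $V$ over which $\Gamma$ lies in $W$.

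Let $(y,p)\in\Gamma$ and $t>0$, with both $y$ and $y+t(1,p)$ in $V$. We claim that some $p'\le p$ satisfies $(y+t(1,p),p')\in\Gamma$. For $(y,p)\in\Gamma_i$ this follows from the definition of $\Gamma_i$ and the size of $W$. The general case follows by density and compactness.

Finally, minimize $p+\Lambda|y-y_0|^2$ over $\Gamma$, where $y_0$ is the center of $V$. For large $\Lambda$, a minimizer $(y,p)$ has $y\in V$. For small $t>0$, the numbers $p'$ just obtained then satisfy $p-Rt\le p'\le p$ with a fixed $R$. □

**Theorem 4.5.** *Let $U\subset\mathbb R^n$ be open and connected, and let $m\ge2$. Suppose that $F:U\to\mathbb R^m$ is nonconstant and preserves prox-regular sets. Then there is a relatively closed, nowhere dense set $Z\subset U$ such that $F$ is a quasiprojective submersion on $U\setminus Z$. In particular $n\ge m$. Moreover, $F$ maps compact subsets of $Z$ to nowhere dense sets.*

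**Proof.** Call a pair $(x,\mu)$ with $|\mu|=1$ *tame* if the sets $\{F_{\mu'}\le\alpha\}$, for $\mu'$ near $\mu$ and $\alpha\in\mathbb R$, are all $K$-prox-regular in one neighborhood of $x$ with one $K$. Call it *wild* otherwise. The wild pairs form a closed set. Let $Z$ be its projection to $U$, which is relatively closed.

By Proposition 4.2 and the compactness of the sphere, Proposition 4.3 applies at every point outside $Z$. It suffices to prove that $F(Z_0)$ has empty interior for each compact $Z_0\subset Z$. Proposition 4.2 then shows that $Z$ has empty interior.

Suppose that $F(Z_0)$ has interior points. The unit sphere is covered by the $2m$ closed sets $\{\pm\langle\mu,e_i\rangle\ge1/\sqrt m\}$. After an orthogonal change of coordinates, there is therefore a ball in which every point has the form $F(x)$, with $x\in Z_0$, $(x,\mu)$ wild and $\langle\mu,e_2\rangle\le-1/\sqrt m$.

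In this ball take a closed disk parallel to $e_1,e_2$. Apply Lemma 4.4 to the corresponding pairs $\big(F(x),-\langle\mu,e_1\rangle/\langle\mu,e_2\rangle\big)$ over the disk. If $\mu_k$ corresponds to $p_k$, then $\langle\mu_k,e_1+pe_2\rangle=(p_k-p)|\langle\mu_k,e_2\rangle|$. After normalization we obtain a unit vector $e$, a constant $R\ge1$ and wild pairs $(x_k,\mu_k)$ with $x_k\in Z_0$ such that
$$y_k:=F(x_k)=\bar y+t_ke,\qquad t_k\downarrow0,\qquad\langle\mu_k,e\rangle\to0,\qquad\langle\mu_k,e\rangle\ge-Rt_k.$$
Passing to a subsequence, assume that $x_k\to\bar x$, $\mu_k\to\bar\mu$, $t_1\le\frac18$, $t_{k+1}\le t_k/2$ and $|\langle\mu_{k+1},e\rangle|\le t_k$. For $j\ne k$ and $\tau=\max\{t_j,t_k\}$, we then have
$$\langle\mu_j,y_k-y_j\rangle\le R\tau^2,\qquad\tau/2\le|y_k-y_j|\le\tau.\tag{12}$$

Put $B_k=B(y_k,t_k^2)$. Choose open neighborhoods $V_k$ of $x_k$, of diameter at most $1/k$, with $F(V_k)\subset B_k$. By wildness there are unit vectors $\mu_k'$ with $|\mu_k'-\mu_k|\le t_k$, and numbers $\alpha_k$, such that
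$$\{F_{\mu_k'}\le\alpha_k\}\ \text{ is not $k$-prox-regular in }V_k.\tag{13}$$
This set has a boundary point in $V_k$, so the hyperplane $\langle\mu_k',\cdot\rangle=\alpha_k$ meets $B_k$. Define
$$h_k(y)=\langle\mu_k',y\rangle-\alpha_k-\kappa\operatorname{dist}(y,B_k)^2,\qquad\kappa=16(R+3).$$
For $y\in B_k$ and $j\ne k$, (12) gives
$$\langle\mu_j',y\rangle-\alpha_j\le(R+3)\tau^2,\qquad\operatorname{dist}(y,B_j)\ge\tau/2-2\tau^2\ge\tau/4.$$
Hence $h_j\le0$ on $B_k$.

Choose $k_0$ so that $\langle\nabla h_k,\bar\mu\rangle\ge\frac12$ on a fixed ball about $\bar y$ for all $k\ge k_0$. Let $h=\sup_{k\ge k_0}h_k$ and $D=\{h\le0\}$. On $B_k$, for $k\ge k_0$, the set $D$ coincides with the half-space $\langle\mu_k',\cdot\rangle\le\alpha_k$. In particular $\bar y\in D$.

The function $h$ is finite, and $h+\kappa|\cdot|^2$ is convex. Also $h(\bar y-t\bar\mu)\le h(\bar y)-t/2$ for small $t>0$, so $0\notin\partial h(\bar y)$. By (P4), $D$ is prox-regular at $\bar y=F(\bar x)$. Therefore $F^{-1}(D)$ is $K$-prox-regular in some neighborhood of $\bar x$. For large $k$ this neighborhood contains $V_k$, where $F^{-1}(D)$ coincides with the set in (13). This is a contradiction once $k\ge K$. □

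**Theorem 4.6.** *Let $U\subset\mathbb R^n$ be open and connected, let $m\ge2$, and let $F:U\to\mathbb R^m$ be nonconstant. The following are equivalent:*

*(a) $F$ preserves prox-regular sets uniformly;*

*(b) $F$ preserves prox-regular sets, and each point has a neighborhood in which the inverse images of all closed half-spaces are $K$-prox-regular with one $K$;*

*(c) $F$ is a quasiprojective submersion.*

*In that case $\nabla F$ locally has modulus of continuity $O(t\log(1/t))$.*

**Proof.** Clearly (a) implies (b). Propositions 4.2 and 4.3 show that (b) implies (c) and the last assertion. Theorem 2.2 shows that (c) implies (a). □

By Example 2.3, this modulus cannot be improved. The next example shows that the set $Z$ in Theorem 4.5 cannot be omitted.

**Example 4.7.** Let $n=m\ge2$, let $e$ be a unit vector, and put $t_k=4^{-k}$ for $k\ge1$. Choose smooth nondecreasing functions $\psi_k$ on $[0,\infty)$ such that $\psi_k'(r)=r/t_k$ near $0$, $-1\le\psi_k''\le1/t_k$, and $\psi_k=0$ on $[t_k^2,\infty)$. Put
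$$w(x)=\sum_k\psi_k(|x-t_ke|),\qquad F(x)=x+w(x)e.$$
The balls $B_k=B(t_ke,t_k^2)$ are disjoint and $w\le0$. On $B_k$ we have $|\nabla w|\le t_k^2$ and $-I\le\nabla^2w\le I/t_k$. Thus $F$ is a $\mathcal C^1$ diffeomorphism, smooth away from $0$. At $x=t_ke$, for small $h\perp e$,
$$\nabla F(x)h=h,\qquad F(x+h)-F(x)=h+\frac{|h|^2}{2t_k}e.$$
So $F$ is not quasiprojective in any neighborhood of $0$.

Nevertheless $F$ preserves prox-regular sets. Only the origin needs checking, so let $D$ contain $0$ and satisfy (3) near it. Take $x$ and $x'=x+h$ in $F^{-1}(D)$ near $0$, and a unit vector $y\in N_D(F(x))$. Then
$$\langle\nabla F(x)^*y,h\rangle\le K|F(x')-F(x)|^2-\langle y,e\rangle\theta,\qquad\theta=w(x')-w(x)-\langle\nabla w(x),h\rangle.$$
Always $\theta\ge-|h|^2/2$. If $\theta>0$, then $x$ lies in some $B_k$ and $\theta\le|h|^2/(2t_k)$. In that case $|F(x)-t_ke|\le2t_k^2$, and (3) for the points $F(x)$ and $0$ gives $\langle y,e\rangle\ge-(4K+2)t_k$. In all cases $-\langle y,e\rangle\theta\le(2K+1)|h|^2$, which proves (3) for $F^{-1}(D)$ near $0$.

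Theorem 4.5 also yields a converse when preservation is required only under a constraint qualification, so that $m>n$ is allowed. For locally Lipschitz $F$, call $y\ne0$ *critical* at $x$ if $0\in\partial F_y(x)$. The nonsmooth form of (1) asks that $N_D(F(x))$ contain no critical vector.

**Corollary 4.8.** *Let $F:U\to\mathbb R^m$ be locally Lipschitz. Suppose that, for every prox-regular $D$, the set $F^{-1}(D)$ is prox-regular at each of its points where this qualification holds. Assume that some two-dimensional subspace $Y\subset\mathbb R^m$ contains no vector critical at $\bar x$. (For $\mathcal C^1$ mappings this means $\operatorname{rank}\nabla F(\bar x)\ge2$.) Then $F$ is quasiprojective on a dense open subset of a neighborhood of $\bar x$.*

**Proof.** The relation $0\in\partial F_y(x)$ is closed in $(x,y)$, by (P1) and the scalarization formula [13, 9.24]. Perturb $m$ pairwise independent vectors of $Y$ to a basis of $\mathbb R^m$. If the perturbation is small, no two basis vectors span a plane containing a vector critical at a point near $\bar x$.

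Take the components of $F$ along this basis. Each pair of components is nonconstant and preserves prox-regular sets on a small ball about $\bar x$. By Theorem 4.5, all the pairs are quasiprojective on a common dense open subset of that ball.

Near a point of this subset, put $a=\nabla F(x)h$ and $d=F(x+h)-F(x)$. Choose $i$ with $|d_i|$ maximal. For each $j\ne i$ there is $\sigma_j\ge0$ such that $|a_i-\sigma_jd_i|$ and $|a_j-\sigma_jd_j|$ are at most $\gamma|h|^2$. Fix $l\ne i$. Then $|\sigma_j-\sigma_l||d_j|\le|\sigma_j-\sigma_l||d_i|\le2\gamma|h|^2$. Every component of $a-\sigma_ld$ is therefore at most $3\gamma|h|^2$ in absolute value. □

## 5. The converse for functions

Functions control the spacing of level sets as well as their shape. This removes both the projective freedom and the exceptional set.

**Theorem 5.1.** *Let $U\subset\mathbb R^n$ be open and connected, and let $m\ge1$. A nonconstant mapping $F:U\to\mathbb R^m$ preserves prox-regular functions if and only if it is a $\mathcal C^{1+}$ submersion.*

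**Proof.** For a submersion, $\partial(g\circ F)(x)=\nabla F(x)^*\partial g(F(x))$ [13, 10.7], and the multiplier $y$ in $v=\nabla F(x)^*y$ depends continuously on $(x,v)$. If $F$ is $\mathcal C^{1+}$, then
$$\langle y,F(x')-F(x)\rangle=\langle v,x'-x\rangle+O(|x'-x|^2).$$
Substituting this in the prox-regularity inequality for $g$ proves sufficiency.

For necessity, indicators show that $F$ preserves prox-regular sets. Fix $\mu\ne0$ and put $u=F_\mu$. This function is continuous and nonconstant; for $m\ge2$ use Lemma 4.1(a). Moreover, $\varphi\circ u$ is prox-regular for every prox-regular $\varphi$ on $\mathbb R$. It suffices to prove that $u$ is $\mathcal C^{1+}$ and has no critical point.

First suppose that $u$ is not Lipschitz near some $\bar x$. Take $a_k,b_k\to\bar x$ with $u(b_k)-u(a_k)>k|b_k-a_k|$. For $u(a_k)<\alpha<u(b_k)$, let $x_k(\alpha)$ be the first point of $[a_k,b_k]$ where $u=\alpha$. The increasing function $\alpha\mapsto|x_k(\alpha)-a_k|$ has derivative less than $1/k$ on a set of positive measure. Choose $\alpha_k$ in this set so that the $\alpha_k$ are distinct, differ from $u(\bar x)$, and are not values of local extrema. With $z_k=x_k(\alpha_k)$, we have
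$$\alpha-\alpha_k>k|x_k(\alpha)-z_k|\tag{14}$$
for $\alpha$ slightly larger than $\alpha_k$.

Since $\alpha_k\to u(\bar x)$, the $\alpha_k$ have disjoint neighborhoods. Summing rescaled bumps, we obtain a $\mathcal C^{1+}$ function $\varphi$ equal to $-\max\{t-\alpha_k,0\}^2$ near each $\alpha_k$. Put $f=\varphi\circ u$. As $z_k$ is not a local minimizer of $u$, the function $f$ vanishes on open sets arbitrarily close to $z_k$. Thus $0\in\partial f(z_k)$ and $0\in\partial f(\bar x)$. Prox-regularity at $\bar x$ for $0$ gives
$$(\alpha-\alpha_k)^2\le\tfrac r2|x_k(\alpha)-z_k|^2$$
for large $k$ and $\alpha$ slightly larger than $\alpha_k$. This contradicts (14).

Hence $u$ is locally Lipschitz. Both $u$ and $-u$ are prox-regular, and their subgradient mappings are locally bounded with closed graphs. By compactness, near any point one constant $r$ serves for all their subgradients. The functions $\pm u+\frac r2|\cdot|^2$ are then convex there, so $u$ is $\mathcal C^{1+}$.

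Finally, suppose that $\nabla u$ vanishes somewhere. By connectedness it vanishes at a point near which $u$ is not constant. Take this point to be $0$, with $u(0)=0$. Changing the sign of $u$ if necessary, assume that $u$ has positive values arbitrarily near $0$.

Choose $t_k\downarrow0$ and points $x_k$ of $\{u\ge t_k\}$ nearest to $0$, such that $r_k=|x_k|$ satisfies $r_{k+1}\le r_k/2$. The maximum $s_k$ of $u$ on $B(0,r_k/2)$ lies in $[0,t_k)$. Let $\beta_k$ be smooth and nondecreasing, equal to $0$ on $(-\infty,s_k]$ and to $1$ on $[t_k,\infty)$. Define
$$\varphi(t)=-t^{3/4}-\sum_kr_k^{3/2}\beta_k(t)\quad(t\ge0),\qquad\varphi(t)=\infty\quad(t<0).$$
This function is l.s.c., is smooth on $(0,\infty)$, and has no subgradient at $0$. It is therefore prox-regular.

Since $u(x)=O(|x|^2)$, and $\beta_k(u(x))=0$ unless $r_k<2|x|$, the function $f=\varphi\circ u$ is bounded below near $0$ by a multiple of $-|x|^{3/2}$. As $f(0)=0$, we get $0\in\partial f(0)$. But $f(x_k)\le-|x_k|^{3/2}$, so $f$ is not prox-regular at $0$ for $0$. This contradiction completes the proof. □
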